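# Learning Individual World Latents in Polynomial Time from Logarithmically Many Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-embedding prediction followed by dependency sparsity identifies the individual latents of a Gaussian world (Zheng et al., 2026). That guarantee starts from a globally optimal encoder trained on infinite data, so it leaves open whether the latents can be learned. We prove that they can be whenever the world is spatially local. Let the observation map be an unknown bi-Lipschitz function, of any fixed distortion, whose footprints are small, pairwise distinct and free of cancellation. If their overlap graph grows subexponentially, as on an image grid, then $\mathrm{poly}(1/\varepsilon)\log p$ pairs of $p$-dimensional frames and $\mathrm{poly}(p,1/\varepsilon)$ time suffice to recover every latent to error $\varepsilon$ and every footprint exactly. No decoder, pure child, parametric model or optimization oracle is needed. The algorithm alternates alignment with a footprint test, and each layer divides the error by ten. The factor $\log p$ is optimal, whereas rotating a randomly oriented checkpoint needs linearly many samples. Without the geometric condition, Goldreich's conjecture implies that every accurate encoder can have exponential size.

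## 1 Introduction

A joint-embedding predictive architecture (JEPA) learns by aligning the embeddings of nearby frames. In a Gaussian world, its optimal encoder returns the latent state up to a rotation (Klindt et al., 2026). DSReg removes that rotation when different latents affect different sets of observed variables, a condition called Structural Diversity (Zheng et al., 2026).

Both results take the encoder as given. Finding it means inverting an unknown nonlinear map in high dimension without ever seeing that map's inputs. Generic nonparametric estimates for this task need exponentially many samples, and the usual training problem is nonconvex. This leaves a basic question:

> *Can individual world latents be learned efficiently, starting from raw observations?*

Footprints turn out to help here too. If they are local, a rough estimate of the latents near a site can be improved by looking at a fixed number of observed variables. The improvement is a function of few arguments, so alignment can find it by solving a small eigenproblem. It has few arguments only while the current features are *individual* latents, however. We therefore separate the latents after every layer, and this makes the next layer learnable.

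**Contributions.** We give an end-to-end algorithm for nonparametric local worlds that runs in polynomial time and uses a number of samples logarithmic in the dimension (Theorem 2). To our knowledge, no earlier result for JEPAs or nonlinear ICA gives such a guarantee. The proof has a geometric half, which turns global stability into local error correction (Theorem 3), and an algorithmic half, which learns the corrections without supervision (Theorem 4). The guarantee extends to nuisance variables, calibrated global latents and unknown interacting dynamics (Theorem 5). We also show that the dependence on $p$ in the sample size is optimal and that, under a cryptographic conjecture, the geometric hypothesis cannot be dropped (Section 4).

## 2 Preliminaries

We write $|\cdot|$ for Euclidean norm or cardinality, and $\|\cdot\|$ for the $L^2$ norm of a random variable. The latents follow the LeJEPA world,
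$$z\sim\mathcal N(0,I_d),\qquad z^+=\rho z+\sqrt{1-\rho^2}\,\xi ,$$
with $0<\rho<1$ and independent standard Gaussian $\xi$. Put $\gamma=\rho(1-\rho)$. A frame consists of $p$ observed variables
$$x_r=g_r(z_{I_r},\omega),\qquad |I_r|\le k,\qquad \mathbb E x_r^2\le1 .$$
The optional nuisance $\omega$ has an arbitrary law, is independent of the latents, and is redrawn in each frame. The *footprint* of $z_i$ is $\mathcal S_i=\{r:i\in I_r\}$. A set $P$ of observed variables is a *patch*, with parents $I(P)=\bigcup_{r\in P}I_r$.

The learner sees independent pairs $(x,x^+)$ and knows the constants in the hypotheses. It does not know $d$, $g$, the footprints, or any spatial arrangement of the observed variables.

**Definition 1 ($\varepsilon$-recovery).** An encoder $\hat z$, together with sets $\hat{\mathcal S}_i$, *$\varepsilon$-recovers* the world if it has exactly $d$ outputs and, for some permutation $\pi$ and signs $s_i$,
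$$\|\hat z_i-s_iz_{\pi(i)}\|\le\varepsilon\quad\text{and}\quad\hat{\mathcal S}_i=\mathcal S_{\pi(i)}\qquad\text{for every }i .$$

The norm averages over a fresh frame and any internal noise of the encoder.

**Identifiability of individual latents.** Our starting point is the following condition and theorem.

**Assumption 1 (Structural Diversity).** $\mathcal S_i\ne\mathcal S_j$ whenever $i\ne j$.

**Theorem 1 (Zheng et al., 2026).** *Let $x=g(z)$ and suppose $h=Qz$ is given, with $Q$ orthogonal. Assume Structural Diversity and functional no-cancellation: for each $r$, the derivatives $\partial_ig_r$, $i\in I_r$, are linearly independent functions. If an orthogonal $R$ minimizes the support size of $\partial x/\partial(Rh)$, then $RQ$ is a signed permutation.*

**A margin for no-cancellation.** A finite-sample theorem needs a quantitative form of the second hypothesis. For $a,b\in\mathbb R^d$, set
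$$\Phi_r(a,b)=\mathbb E\big[\tanh(x_r)\,(a\cdot z-\mathrm i\,a\cdot b)\,e^{\mathrm i b\cdot z}\big].$$

**Assumption 2 (Margin).** There is $\sigma\in(0,1]$ such that $\max_{b\in[-1,1]^{I_r}}|\Phi_r(a,b)|\ge\sigma|a|$ for every $r$ and every $a$ supported on $I_r$.

For Lipschitz rows without nuisance, this holds for some $\sigma>0$ exactly when functional no-cancellation holds (Lemma 1). If the rows are copies of finitely many functions, as in a convolutional renderer, then $\sigma$ does not depend on the dimension.

## 3 Learnability from Local Footprints

Section 3.1 states the main result. Section 3.2 isolates the property behind it, and Section 3.3 gives the estimator.

### 3.1 From identifiability to learnability

Join two latents when their footprints intersect, and call the result the *overlap graph*.

**Definition 2 (Local world).** A world $x=g(z)$ is *$(k,\kappa,V)$-local* if

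1. $|I_r|\le k$ and $|\mathcal S_i|\le k$ for all $r$ and $i$;
2. $\kappa^{-1}|z-z'|\le|g(z)-g(z')|\le|z-z'|$ for all $z,z'$;
3. every ball of radius $R$ in the overlap graph contains at most $V(R)$ latents.

If each footprint fits in a bounded window of an image, then $V(R)=O(R^2)$. Footprints may overlap heavily or be nested.

**Theorem 2 (Efficient recovery without reconstruction).** *Fix $\rho,k,\kappa,\sigma$ and a function $V$ with $\log V(R)=o(R)$. There is a constant $C$ with the following property. For every $(k,\kappa,V)$-local world satisfying Assumptions 1 and 2, and all $\varepsilon,\alpha\in(0,1/10]$, Algorithm 1 $\varepsilon$-recovers the world with probability at least $1-\alpha$, using*
$$\varepsilon^{-C}\log(p/\alpha)\ \text{ pairs}\qquad\text{and}\qquad(p/\varepsilon)^C\log(1/\alpha)\ \text{ operations.}$$

We count real arithmetic, elementary functions and Gaussian draws at unit cost, and symmetric eigendecomposition at polynomial cost.

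**The obstacle: the inverse is not local.** Consider $x_r=\frac12(z_r+\frac12\sin z_{r+1})$ on a cycle of length $d\ge3$. This world meets every hypothesis, yet each latent depends on all $p$ observed variables. An encoder of error $\varepsilon$ must read a patch that grows as $\varepsilon\to0$. A direct nonparametric fit on that patch costs $\varepsilon^{-\omega(1)}$.

**Rotating afterwards is expensive.** Even a perfect checkpoint would not give the sample size of Theorem 2.

**Proposition 1 (Cost of post hoc rotation).** *Let $h=Qz$ with $Q$ uniform on $O(d)$ and $d\ge2$. Suppose $R\in O(d)$ is computed from $n\le d/4$ pairs of frames and their embeddings. Then, for an absolute constant $C$,*
$$\mathbb E\,\frac1d\sum_i\max_j\,(RQ)_{ij}^2\le C\,\frac{n+\log d}{d}.$$

The left side is the mean squared correlation of each output with its best latent. Post hoc recovery therefore needs $\Omega(d)$ pairs in this setting.

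### 3.2 Local Correctability

A fixed patch may not determine a latent, but it can still improve an estimate of that latent.

**Definition 3 (Local Correctability).** A world is *$(K,L,\theta,\nu)$-correctable* if for each $i$ there are a patch $P$, with $|P|\le K$ and $i\in I(P)$, and a function $F_i$ such that
$$|F_i(u,w)-F_i(u',w')|\le L|u-u'|+\theta|w-w'|,\qquad\|F_i(x_P,z_{I(P)})-z_i\|\le\nu .$$

The point of the definition is that $\theta$ can be small. Errors in the second argument are then strongly damped.

**Theorem 3 (Global stability gives local correction).** *Let $\lambda=2\kappa^2/(1+2\kappa^2)$. For every integer $R\ge1$, a $(k,\kappa,V)$-local world is $(kV(R),\sqrt2\kappa,\lambda^{R/2},0)$-correctable.*

**Theorem 4 (Correctable worlds are learnable).** *Let a $(K,L,\theta,\nu)$-correctable world, possibly with nuisance, satisfy Assumptions 1 and 2. Put*
$$m=kK,\qquad\chi=\frac{10^{-6}\,\gamma\sigma}{k^2\sqrt m}.$$
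*If $\theta\le\chi/m$ and $\nu\le\chi\varepsilon$, then the conclusion of Theorem 2 holds with $C=C(\rho,k,\sigma,K,L)$.*

Theorem 2 follows at once. The damping $\lambda^{R/2}$ is exponentially small in $R$, while $\chi/m$ is a constant times $V(R)^{-3/2}$. One radius $R$ therefore works for every dimension and every accuracy.

> **Insight.** Greater accuracy can come from more layers with the same receptive field. Each layer fits functions of a fixed number of arguments, so the total cost is polynomial in $1/\varepsilon$.

**Global latents and nuisance.** Theorem 4 places no bound on footprint size. For example, let $z=(u,v)$, where $v$ holds a few global latents such as illumination. Suppose the rows are 1-Lipschitz and $u\mapsto g(u,v)$ is local for each $v$, with the overlap graph taken on $u$ alone. Suppose also that a calibration patch $P_0$ of bounded size satisfies $|v-v'|\le\kappa|g_{P_0}(z)-g_{P_0}(z')|$ for all $z,z'$. The world is then correctable with the same $\theta$ (Appendix A.2).

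The nuisance may be arbitrarily complicated, since it is never modeled. Additive observation noise of size $s$ per coordinate raises $\nu$ by at most $L\sqrt K s$.

### 3.3 The layerwise estimator

For a feature $f$ of one frame, let $f^+$ be its value on the next frame. The *excess alignment loss* is the quadratic form
$$\mathcal E(f)=\rho\,\mathbb Ef^2-\mathbb E[ff^+]+(\mathbb Ef)^2 .$$
It is comparable to the squared distance from $f$ to the linear functions of $z$ (Lemma 2). To read footprints we use the observable counterpart of $\Phi_r$,
$$B_r(f,\psi)=\mathbb E\big[\tanh(x_r)\,(f-\mathrm i\,\mathbb E[f\psi])\,e^{\mathrm i\psi}\big].$$
Hats on these quantities denote empirical estimates. Steps 2 and 3 below each use a fresh batch of pairs.

**Algorithm 1 (Alternating alignment and footprint tests).** Start with no features. For $t=1,\dots,\lceil\log_{10}(1/\varepsilon)\rceil$, set
$$\delta=10^{1-t},\qquad\eta=8\chi\delta,\qquad\bar\eta=37\eta/\gamma,\qquad\beta=22k^2\bar\eta/\sigma,$$
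and perform four steps.

1. **Blur.** For each current feature let $w_j=\hat z_j+\sqrt m\,\delta\,\xi_j$, with fresh standard Gaussian $\xi_j$ in every frame. For each patch $P$ with $|P|\le K$, let $N$ index the features whose estimated footprints meet $P$. Let $f_v$ be the histogram function of $(x_P,w_N)$ with normalized coefficient vector $v$. The histogram is specified in Appendix A.4.

2. **Align.** For each patch, estimate the symmetric matrix $\hat E$ of the form $v\mapsto\mathcal E(f_v)$. Let $W$ be the span of its eigenvectors with eigenvalue at most $\gamma/10$. Take an $\eta$-net of the unit sphere of $W$, and add $f_v$ to this round's *pool* for each net point with $v^\top\hat Ev\le325\eta^2/\gamma$.

3. **Test.** A *probe* is a linear combination of at most $k$ pool features with coefficients in $\bar\eta\mathbb Z\cap[-1,1]$. A pool feature $f$ is
   - *silent at $r$* if $|\hat B_r(f,\psi)|\le11k^2\bar\eta$ for every probe $\psi$;
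   - *captured by $r$* if $|\hat{\mathbb E}[ff']|\le2\beta$ for every pool feature $f'$ silent at $r$;
   - *pure* if, for every $r$, it is silent at $r$ or captured by $r$.

4. **Select.** The new features are a maximal set of pure features with pairwise $|\hat{\mathbb E}[ff']|<1/2$. The estimated footprint of each is the set of $r$ at which it is not silent.

The output is a network of depth $\lceil\log_{10}(1/\varepsilon)\rceil$ with $d$ units per layer. Each unit is a lookup table on boundedly many inputs. No step predicts an observation.

**Why the blur is there.** The error $\hat z_j-z_j$ carries faint information about distant latents. A fine histogram could amplify it into a dense linear mixture, which alignment would not penalize. Noise slightly larger than the current error caps this information at half a nat. Every well-aligned feature is then close to a *sparse* linear function of $z$ (Lemma 3). This is why the footprint test loses no factor depending on $d$.

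**Interacting dynamics.** Only Step 2 uses time, and it adapts to unknown dynamics that couple the latents.

**Theorem 5 (Unknown linear dynamics).** *Fix $\varrho>0$ with $(\rho+\varrho)^2<\rho-\varrho$. Let the latents follow $z_{t+1}=Az_t+(I-AA^\top)^{1/2}\xi_t$, where $A$ is unknown and $\|A-\rho I\|_{\rm op}\le\varrho$. Then Theorems 2 and 4 hold with pairs replaced by independent clips of $O(\log(1/\varepsilon))$ frames, a modified estimate $\hat E$, and $C$ depending also on $\varrho$.*

The matrix $A$ may be dense and nonsymmetric, so the normal modes of the dynamics need not be the individual latents.

> **Insight.** Structural Diversity has a computational role as well as an identifying one. Enforcing it after each layer keeps the next layer's problem low-dimensional.

## 4 Limits of Efficient Recovery

### 4.1 Logarithmically many pairs are necessary

**Proposition 2.** *There are $(2,4,2)$-local worlds, satisfying Assumptions 1 and 2 with an absolute margin, on which any learner needs $\Omega((1-\rho)\log p)$ pairs to find the footprints with probability $1/2$.*

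### 4.2 Sparse, stable and identifiable worlds can have no small encoder

Every bounded-degree graph has at most exponential growth. We show that Theorem 2 fails at that rate, assuming the following exponential, linear-stretch form of Goldreich's conjecture (Goldreich, 2000; see also Applebaum, 2017).

Let $\Psi(y)=y_1\oplus\Psi'(y_2,\dots,y_\ell)$ be a Boolean predicate with $\Psi(0,\dots,0)\ne\Psi(1,\dots,1)$. Draw independent uniform permutations $\pi_{a,j}$ of $[d]$ for $a\in[D]$ and $j\in[\ell]$. Define $G:\{0,1\}^d\to\{0,1\}^{Dd}$ by
$$G(s)_{a,v}=\Psi(s_{\pi_{a,1}(v)},\dots,s_{\pi_{a,\ell}(v)}).$$

**Conjecture G.** For some such $\Psi$ and every large $D$, there is $c>0$ such that the following holds for all large $d$. With probability at least $c$ over the permutations, no Boolean circuit of size $2^{cd}$ computes $s$ from $G(s)$ on more than a $2^{-cd}$ fraction of inputs.

**Theorem 6 (The growth condition cannot be dropped).** *Assume Conjecture G. There are constants $k,\kappa,\sigma,\varepsilon_0,c'>0$ and, for every large $d$, a world satisfying Assumptions 1 and 2 and items 1 and 2 of Definition 2, with the following property. No Boolean circuit of size $2^{c'd}$ reading binary digits of $x$ outputs $\hat z$ with $\mathbb E|\hat z-z|^2\le\varepsilon_0^2d$.*

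The circuit may depend on $g$, so more training data does not help. A rotation can be appended to a circuit at polynomial cost. In these worlds, no small encoder even approximates the premise $h=Qz$ of Theorem 1.

## 5 Discussion

In local worlds, individual latents can be learned from raw frames in polynomial time, with far fewer samples than latents. Stability and geometry make errors locally correctable. Alignment finds the corrections, and Structural Diversity keeps them attached to individual latents.

The result is about complexity, and we report no experiments. The exponent $C$ grows with the patch size and is large. The algorithm uses enumeration and histograms, so we make no claim about gradient descent. We also require boundedly many parents per observed variable, which Theorem 1 does not. The proof suggests a practical variant to test: local receptive fields, a dependency penalty at every layer, and injected noise that decreases with depth.

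## References

- Applebaum, B. (2017). Exponentially-hard gap-CSP and local PRG via local hardcore functions. *FOCS*.
- Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.
- Chen, S., Li, J., Li, Y., Zhang, A. (2023). Learning polynomial transformations via generalized tensor decompositions. *STOC*.
- Cover, T., Thomas, J. (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- Demko, S., Moss, W., Smith, P. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.
- Goldreich, O. (2000). Candidate one-way functions based on expander graphs. ECCC TR00-090.
- Gregor, K., LeCun, Y. (2010). Learning fast approximations of sparse coding. *ICML*.
- Hyvärinen, A., Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. *AISTATS*.
- Jiang, Y. (2026). Finite-sample analysis of nonlinear independent component analysis. arXiv:2604.08850.
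- Kim, D. S., Zhou, Q. (2026). Identification of nonlinear and dependent latent factor structure through clique search. arXiv:2609.32926.
- Klindt, D., LeCun, Y., Balestriero, R. (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
- Lyu, Q., Fu, X. (2022). On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*.
- Matthes, S., Han, Z., Shen, H. (2025). Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196.
- McShane, E. J. (1934). Extension of range of functions. *Bull. AMS* 40.
- Nicollier, L., Meinhardt-Llopis, E., Pic, M., Musé, P., Facciolo, G. (2026). Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656.
- Sipser, M., Spielman, D. (1996). Expander codes. *IEEE Trans. Inf. Theory* 42.
- Sprekeler, H., Zito, T., Wiskott, L. (2014). An extension of slow feature analysis for nonlinear blind source separation. *JMLR* 15.
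- Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5.
- Wiskott, L., Sejnowski, T. (2002). Slow feature analysis. *Neural Computation* 14.
- Zheng, Y., Klindt, D., Balestriero, R., Schölkopf, B. (2026). DSReg: Provably recovering individual world latents without reconstruction. arXiv:2610.09457.
- Zheng, Y., Ng, I., Zhang, K. (2022). On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*.
- Zhu, Y., Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *JASA* 101.

## A Proofs

**Proof notation.** A *feature* is a square-integrable function of one frame's latents, nuisance and injected noise. Its *linear part* is $a(f)=\mathbb E[fz]$, so $a(f)\cdot z$ is its orthogonal projection onto the linear functions of $z$. We write $a_N$ for $a$ with the coordinates outside $N$ set to zero.

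### A.1 Two population identities

**Lemma 1 (The footprint statistic).** *For all $a,b\in\mathbb R^d$, $\Phi_r(a,b)=\Phi_r(a_{I_r},b)$. For Lipschitz rows without nuisance, Assumption 2 holds for some $\sigma>0$ if and only if functional no-cancellation holds.*

*Proof.* The form $\Phi_r$ is linear in $a$. If $j\notin I_r$, then $z_j$ is independent of $x_r$ and the other latents jointly, and $\mathbb E[(z_j-\mathrm ib_j)e^{\mathrm ib_jz_j}]=0$. This gives the first claim.

For a Lipschitz row, Gaussian integration by parts gives
$$\Phi_r(a,b)=\mathbb E\big[\operatorname{sech}^2(g_r)\,(a\cdot\nabla g_r)\,e^{\mathrm ib\cdot z}\big].$$
This is an entire function of $b\in\mathbb R^{I_r}$. By uniqueness of Fourier transforms, it vanishes on the cube exactly when $a\cdot\nabla g_r=0$ almost everywhere. So the seminorm $a\mapsto\max_b|\Phi_r(a,b)|$ is a norm on $\mathbb R^{I_r}$ exactly under no-cancellation. ∎

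**Lemma 2 (Alignment measures nonlinearity).** *Every feature satisfies*
$$\gamma\,\|f-a(f)\cdot z\|^2\le\mathcal E(f)\le\|f-a(f)\cdot z\|^2. \tag{1}$$

*Proof.* This is the Hermite argument of Klindt et al. (2026). Write $\mathbb E[f\mid z]=\sum_{n\ge0}f_n$, with $f_n$ of Hermite degree $n$, and let $f_\perp=f-\mathbb E[f\mid z]$. The nuisance and injected noise are independent across frames, so Mehler's formula gives $\mathbb E[ff^+]=\sum_n\rho^n\|f_n\|^2$. Hence
$$\mathcal E(f)=\rho\|f_0\|^2+\sum_{n\ge2}(\rho-\rho^n)\|f_n\|^2+\rho\|f_\perp\|^2 .$$
All coefficients lie in $[\gamma,1]$, and $f_1=a(f)\cdot z$. ∎

### A.2 Proof of Theorem 3

Fix $i$. Let $N_t$ be the ball of radius $t$ around $i$, and let $P_t=\bigcup_{j\in N_t}\mathcal S_j$. Footprints are nonempty because $g$ is injective, so $I(P_t)=N_{t+1}$. Take $P=P_{R-1}$, which has at most $kV(R)$ elements. For $z,z'\in\mathbb R^d$, set
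$$X=|g_P(z)-g_P(z')|,\qquad E_t=|z_{N_t}-z'_{N_t}|^2 .$$

*Step 1: splice the two states.* Let $z^{(t)}$ equal $z'$ on $N_t$ and $z$ elsewhere. Fix $t<R$. The vectors $g(z)$ and $g(z^{(t)})$ differ only on $P_t\subseteq P$, and $g(z')=g(z^{(t+1)})$ on $P_t$. The two Lipschitz bounds give
$$\kappa^{-1}\sqrt{E_t}\le|g_{P_t}(z)-g_{P_t}(z^{(t)})|\le X+|g(z^{(t+1)})-g(z^{(t)})|\le X+\sqrt{E_{t+1}-E_t}.$$

*Step 2: iterate.* Squaring gives $E_t\le2\kappa^2(X^2+E_{t+1}-E_t)$, that is, $E_t\le\lambda(X^2+E_{t+1})$. Since $\lambda/(1-\lambda)=2\kappa^2$, we get $E_0\le2\kappa^2X^2+\lambda^RE_R$. With $L=\sqrt2\kappa$ and $\theta=\lambda^{R/2}$,
$$|z_i-z_i'|\le L\,|g_P(z)-g_P(z')|+\theta\,|z_{I(P)}-z'_{I(P)}|. \tag{2}$$

*Step 3: extend.* Following McShane (1934), define
$$F_i(u,w)=\inf_{z'}\big\{z'_i+L|u-g_P(z')|+\theta|w-z'_{I(P)}|\big\}.$$
By (2), $F_i(g_P(z),z_{I(P)})=z_i$, with the infimum attained at $z'=z$. The triangle inequality shows that $F_i$ is finite everywhere and has the required Lipschitz bounds. ∎

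**Global latents.** In the setting of Section 3.2, apply (2) to $(u,v)$ and $(u',v)$. Then use
$$|g_P(u',v)-g_P(u',v')|\le\sqrt{|P|}\,|v-v'|\le\kappa\sqrt{|P|}\,|g_{P_0}(z)-g_{P_0}(z')| .$$
This gives (2) for the patch $P\cup P_0$, with the same $\theta$ and with $L$ multiplied by $1+\kappa\sqrt{|P|}$. The global latents satisfy (2) on $P_0$ with $\theta=0$. Step 3 is unchanged.

### A.3 Blurring makes aligned features sparse

We analyze one round of Algorithm 1, conditionally on the earlier batches. The induction hypothesis is that either this is the first round, or the current features $\delta$-recover the world. Our assumptions are invariant under signed permutations of $z$. We may therefore suppose that $\|\hat z_j-z_j\|\le\delta$ for every $j$, and that the set $N$ in Step 1 equals $I(P)$. In the first round, read $N=I(P)$ and $w_N=0$.

**Lemma 3 (Sparse linear parts).** *Every feature $f$ that is a function of $(x_P,w_N)$ satisfies*
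$$\|f-a(f)_N\cdot z\|^2\le4\,\mathcal E(f)/\gamma .$$

*Proof.* Write $a=a(f)$, $Y=(a-a_N)\cdot z$ and $U=(z_N,\omega)$. The Gaussian variable $Y$ is independent of $U$, and $x_P$ is a function of $U$.

*Step 1: little information leaks.* Let $\mathsf I$ be mutual information and $\mathsf h$ differential entropy. In the first round, $\mathsf I(Y;U,w_N)=0$. In later rounds, conditioning reduces entropy, so
$$\mathsf I(Y;U,w_N)=\mathsf h(w_N\mid U)-\mathsf h(w_N\mid U,Y)\le\mathsf h(w_N-z_N)-\mathsf h(\sqrt m\,\delta\,\xi_N).$$
Each coordinate of $w_N-z_N$ has second moment at most $(m+1)\delta^2$. The Gaussian maximizes entropy at a given second moment, and $|N|\le m$. The right side is thus at most $\frac m2\log(1+\frac1m)\le\frac12$.

*Step 2: little information means poor prediction.* The Gaussian rate–distortion bound states that any $\hat Y$ computed from $(U,w_N)$ has $\|Y-\hat Y\|^2\ge\|Y\|^2e^{-2\mathsf I(Y;U,w_N)}$ (Cover and Thomas, 2006). Take $\hat Y=f-a_N\cdot z$. Then $\|Y\|^2\le e\,\|f-a\cdot z\|^2$. By orthogonality and (1),
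$$\|f-a_N\cdot z\|^2=\|f-a\cdot z\|^2+\|Y\|^2\le(1+e)\,\mathcal E(f)/\gamma .\qquad∎$$

### A.4 Alignment finds every latent

**The histogram.** Let $M=100m/\eta^2$. Partition the cube $[-M,M]^{\dim(x_P,w_N)}$ into a regular grid of $J$ cells of diameter at most $\eta/(4(L+1))$. The dimension is at most $2m$, so $J=\mathrm{poly}(1/\eta)$. Discard cells whose empirical probability $\hat p_c$ is below $\zeta=\eta^4/(4000J)$. Over the remaining cells, set
$$f_v=\sum_cv_c\,\hat p_c^{-1/2}\,\mathbf 1_c .$$
Let $\hat q_{cc'}$ be the symmetrized empirical probability that the two frames fall in cells $c$ and $c'$. Define
$$\hat E_{cc'}=\frac{\rho\,\hat p_c\mathbf 1\{c=c'\}-\hat q_{cc'}+\hat p_c\hat p_{c'}}{\sqrt{\hat p_c\hat p_{c'}}}.$$

Call the batch *good* if all these probabilities are estimated within $\eta^2\zeta/(10J)$. Each entry of $\hat E$ then has error at most $\eta^2/J$. So for every $v$,
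$$\big|\|f_v\|-|v|\big|\le\eta|v|,\qquad|v^\top\hat Ev-\mathcal E(f_v)|\le\eta^2|v|^2. \tag{3}$$

**Lemma 4 (The pool).** *On a good batch, every $W$ has dimension at most $m$, and:*

(a) *each pool feature $f$ has $|\|f\|-1|\le\bar\eta$, and $\|f-a\cdot z\|\le\bar\eta$ for some $a$ with at most $m$ nonzero entries;*

(b) *for each $i$, some pool feature $f^{(i)}$ has $\|f^{(i)}-z_i\|\le\bar\eta$.*

*Proof.* *Step 1: dimension.* For a unit vector $v\in W$, (3) gives $\mathcal E(f_v)\le\gamma/10+\eta^2\le\gamma/8$. If $a(f_v)_N=0$, Lemma 3 would give $\|f_v\|^2\le1/2$, contradicting (3). So the linear map $v\mapsto a(f_v)_N$ is injective on $W$.

*Step 2: claim (a).* A pool feature has $\mathcal E(f_v)\le326\eta^2/\gamma$. By Lemma 3, it lies within $2\sqrt{326}\,\eta/\gamma\le\bar\eta$ of $a(f_v)_N\cdot z$. The norm bound follows from (3).

*Step 3: some histogram is close to $z_i$.* Take $P$ and $F_i$ from Definition 3. We have $\mathbb E|w_N-z_N|^2\le m(m+1)\delta^2$, including in the first round, where $\delta=1$. Since $\varepsilon\le\delta$,
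$$\|F_i(x_P,w_N)-z_i\|\le\nu+2\theta m\delta\le3\chi\delta\le\eta/2 .$$
Let $f_{v^*}$ take the value of $F_i$ at the center of each retained cell. On retained cells, this changes $F_i$ by at most $\eta/4$.

Since $\mathbb Ew_j^2\le4+m$, the input leaves the cube with probability at most $6m^2/M^2$. The discarded cells have total probability at most $2J\zeta$. These two events together have probability below $\eta^4/768$. By Cauchy–Schwarz and $\mathbb Ez_i^4=3$, the restriction of $z_i$ to their union has norm at most $\eta/4$. Hence $\|f_{v^*}-z_i\|\le\eta$.

*Step 4: the net finds it.* By (1), $\mathcal E(f_{v^*})\le\eta^2$. By (3), $||v^*|-1|\le3\eta$, the matrix $\hat E+\eta^2I$ is positive semidefinite, and
$$v^{*\top}(\hat E+\eta^2I)v^*\le5\eta^2 .$$
The component of $v^*$ orthogonal to $W$ therefore has norm at most $\sqrt{50/\gamma}\,\eta$. Using $\gamma\le1/4$, some net point $v$ satisfies
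$$|v-v^*|\le2\sqrt{50/\gamma}\,\eta+4\eta\le17\eta/\sqrt\gamma .$$
Thus $\|f_v-z_i\|\le18\eta/\sqrt\gamma\le\bar\eta$. By (1) and (3), $v^\top\hat Ev\le324\eta^2/\gamma+\eta^2$, so $f_v$ enters the pool. ∎

### A.5 Structural Diversity selects the individual latents

Call the batch in Step 3 of the algorithm *good* if every $\hat B_r(f,\psi)$ and every $\hat{\mathbb E}[ff']$ has error at most $\bar\eta/2$.

**Lemma 5 (Selection).** *If both batches are good, the new features $(\delta/10)$-recover the world.*

*Proof.* Attach to each pool feature a vector $a$ from Lemma 4(a), choosing $e_i$ for $f^{(i)}$. Then $\|f\|\le1.1$ and $|a|\le1.2$. For two pool features with vectors $a,a'$, it follows that
$$|\hat{\mathbb E}[ff']-a\cdot a'|\le3\bar\eta\le\beta. \tag{4}$$

*Step 1: the test statistic is stable.* Let $\psi$ be a probe, so $\|\psi\|\le1.1k$. Suppose $\|\psi-b\cdot z\|\le2k\bar\eta$ and $|b|\le1.2k$. Then $|\mathbb E[f\psi]-a\cdot b|\le3.5k\bar\eta$. Since $|\tanh|\le1$ and $t\mapsto e^{\mathrm it}$ is 1-Lipschitz,
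$$|B_r(f,\psi)-\Phi_r(a,b)|\le\bar\eta+3.5k\bar\eta+(|a|+|a||b|)\,2k\bar\eta\le10k^2\bar\eta .$$
With Lemma 1 and the sampling error, this gives
$$|\hat B_r(f,\psi)-\Phi_r(a_{I_r},b)|\le11k^2\bar\eta. \tag{5}$$

*Step 2: silence.* Every probe admits such a $b$, namely the corresponding combination of attached vectors. By (5), $f^{(j)}$ is silent at $r$ whenever $j\notin I_r$.

Conversely, let $f$ be silent at $r$. Choose $b\in[-1,1]^{I_r}$ with $|\Phi_r(a_{I_r},b)|\ge\sigma|a_{I_r}|$. Round $b$ to a vector $\tilde b$ on the coefficient grid and take $\psi=\sum_{j\in I_r}\tilde b_jf^{(j)}$. Then $\|\psi-b\cdot z\|\le2k\bar\eta$, and (5) yields
$$|a_{I_r}|\le22k^2\bar\eta/\sigma=\beta. \tag{6}$$

*Step 3: capture.* By (4) and (6), $f^{(i)}$ is captured by $r$ whenever $i\in I_r$. Together with Step 2, this shows that every $f^{(i)}$ is pure. Conversely, if $f$ is captured by $r$, testing it against the silent features $f^{(j)}$ gives
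$$|a_j|\le3\beta\qquad\text{for every }j\notin I_r. \tag{7}$$

*Step 4: a pure feature has one large coordinate.* Suppose $f$ is pure and $|a_i|,|a_j|>3\beta$ with $i\ne j$. By Structural Diversity, some $I_r$ contains exactly one of these indices, say $i$. Then (6) excludes silence at $r$, and (7) excludes capture. This is a contradiction.

Let $i$ be the largest coordinate of $a$. Since $a$ has at most $m$ nonzero entries, $|a-a_ie_i|\le3\beta\sqrt m$. Also $||a|-1|\le2\bar\eta$. Hence
$$\|f-\operatorname{sign}(a_i)z_i\|\le6\beta\sqrt m+3\bar\eta\le7\beta\sqrt m\le\delta/10,$$
because $\beta\sqrt m=22\cdot37\cdot8\cdot10^{-6}\,\delta$.

*Step 5: duplicates and footprints.* Two pure features have $|\mathbb E[ff']|\ge0.79$ if they approximate the same latent, and $|\mathbb E[ff']|\le0.21$ otherwise. The selection therefore keeps exactly one feature per latent.

Let $f$ be the feature kept for $z_i$, so $|a_i|>3\beta$. If $i\in I_r$, then $f$ is not silent at $r$, by (6). If $i\notin I_r$, then $f$ is not captured, by (7), so purity makes it silent. The estimated footprint is exactly $\mathcal S_i$. ∎

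### A.6 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Lemmas 4 and 5 carry the induction through all rounds, provided every batch is good. It remains to count samples and operations. In every round $\eta\ge8\chi\varepsilon$.

There are at most $(p+1)^K$ patches, each with $\mathrm{poly}(1/\varepsilon)$ cells. Since $\dim W\le m$, a grid gives an $\eta$-net of size $\mathrm{poly}(1/\varepsilon)$. The numbers of pool features, probes and tests are therefore $\mathrm{poly}(p,1/\varepsilon)$.

Pool features are bounded by $\zeta^{-1/2}$. Each $B_r(f,\psi)$ is a polynomial in the three means $\mathbb E[\tanh(x_r)fe^{\mathrm i\psi}]$, $\mathbb E[f\psi]$ and $\mathbb E[\tanh(x_r)e^{\mathrm i\psi}]$. So each batch must estimate $\mathrm{poly}(p,1/\varepsilon)$ means of variables bounded by $\mathrm{poly}(1/\varepsilon)$, to accuracy $\mathrm{poly}(\varepsilon)$.

These variables are fixed before the batch is drawn. By Hoeffding's inequality and a union bound, $\mathrm{poly}(1/\varepsilon)\log(p/\alpha)$ pairs make all $O(\log(1/\varepsilon))$ batches good with probability at least $1-\alpha$. Evaluating the features, forming the means and diagonalizing the matrices takes the stated time. Constant factors are absorbed into the exponent because $\varepsilon\le1/10$. ∎

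*Proof of Theorem 5.* The dynamics entered only through (1) and (3). Let $\Pi$ be the orthogonal projection onto the linear functions of $z$, and redefine $\mathcal E(f)=\|f-\Pi f\|^2$. Then (1) is immediate. We must estimate this form as in (3).

*Step 1: separate the spectrum.* Let $Tf=\mathbb E[f^+\mid z]$. This operator preserves the constants, the linear functions, and their joint orthogonal complement. It acts as $1$ on constants and as $A^\top$ on linear coefficients. It acts as $(A^\top)^{\otimes n}$ on Hermite degree $n$, and it kills features with zero conditional mean given $z$. Its norm on the complement is thus at most $(\rho+\varrho)^2$.

The closed discs $\{|s-\rho|\le\varrho\}$ and $\{|s|\le(\rho+\varrho)^2\}$ and the point $1$ are pairwise disjoint. By Runge's theorem, a fixed real polynomial $q_0$ is within $1/10$ of $1$ on the first disc, and within $1/10$ of $0$ on the other two sets.

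*Step 2: amplify.* For odd $n$, let
$$\mathrm{Maj}_n(s)=\sum_{j>n/2}\binom njs^j(1-s)^{n-j},\qquad q=\mathrm{Maj}_n\circ q_0 .$$
For complex $|s|\le1/10$ we have $|\mathrm{Maj}_n(s)|\le2^n(0.11)^{n/2}\le(2/3)^n$. Also $\mathrm{Maj}_n(1-s)=1-\mathrm{Maj}_n(s)$.

Von Neumann's inequality bounds the norm of a polynomial in a Hilbert-space contraction by the polynomial's maximum modulus on the unit disc. Apply it on each invariant subspace after shifting and rescaling. This gives $\|q(T)-\Pi\|_{\rm op}\le(2/3)^n$.

*Step 3: estimate.* Take $n=O(\log(1/\eta))$ so that this error is at most $\eta^2/4$. Then $q$ has degree $O(\log(1/\eta))$, and the absolute values of its coefficients sum to $\mathrm{poly}(1/\eta)$. The number $\langle\mathbf 1_c,T^t\mathbf 1_{c'}\rangle$ is the probability that frames $0$ and $t$ fall in cells $c$ and $c'$. Estimate these probabilities to accuracy $\mathrm{poly}(\eta)$, and let $\hat E$ be the resulting symmetrized matrix of $I-q(T)$. This gives (3), and the rest of the proof is unchanged. ∎

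### A.7 Sample lower bounds

*Proof of Proposition 1.* Let $\Pi$ project $\mathbb R^d$ onto the span of the $2n$ sampled latent vectors. Then $\|RQ\Pi\|_F^2\le2n$.

Condition on those vectors, the frames and the embeddings, which fixes $R$. Each $Q(I-\Pi)e_j$ is then uniform on a sphere of radius at most one in a subspace of dimension at least $d/2$. So every entry of $RQ(I-\Pi)$ is sub-Gaussian with variance parameter $O(1/d)$. The largest squared entry has expectation $O(\log d/d)$. Combine the two parts using $(u+v)^2\le2u^2+2v^2$. ∎

*Proof of Proposition 2.* Let $d=p=2q$. For a permutation $\pi$ of $[q]$, set
$$x_j=\tfrac12z_j,\qquad x_{q+j}=\tfrac12(z_{q+j}+\sin z_{\pi(j)}).$$
These worlds are $(2,4,2)$-local and have a common margin by Lemma 1. Their footprints $\{\pi(j),q+j\}$ and $\{q+j\}$ are distinct and determine $\pi$.

Condition on the first $q$ coordinates of both frames. Each pair $(2x_{q+j},2x^+_{q+j})$ is then Gaussian with unit variances, correlation $\rho$, and a mean of squared norm at most $2$. Its relative entropy to the centered law is at most $1/(1-\rho)$. So $n$ pairs of frames carry at most $nq/(1-\rho)$ nats about a uniform $\pi$. By Fano's inequality, success with probability $1/2$ requires $nq/(1-\rho)+\log2\ge\frac12\log q!$. ∎

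### A.8 Proof of Theorem 6

*Step 1: $G$ separates its inputs.* We show that for large even $D$ there is $c_1>0$ such that, with probability $1-o(1)$,
$$\operatorname{dist}(G(s),G(s'))\ge c_1\operatorname{dist}(s,s')\qquad\text{for all }s,s', \tag{8}$$
where $\operatorname{dist}$ is Hamming distance. Put $\beta_0=1/(8e^3\ell^2)$.

First let $s,s'$ differ on a set $X$ of size $t\le\beta_0d$. Exactly $Dt$ tuples have their first entry in $X$. Any $j$ specified other entries of these tuples all lie in $X$ with probability at most $(t/d)^j$. So at least $Dt/2$ of them do with probability at most $(2e\ell t/d)^{Dt/2}$. For $D\ge4$, a union bound over $X$ gives failure probability at most
$$\sum_{1\le t\le\beta_0d}(4e^3\ell^2t/d)^t=o(1).$$
Otherwise at least $Dt/2$ tuples meet $X$ only in their first entry, and their outputs differ.

Next let $\operatorname{dist}(s,s')>\beta_0d$. A single tuple has independent uniform entries. If $s,s'$ agree on at least half the coordinates, condition on all entries but the first; the outputs then differ with probability at least $\beta_0$. Otherwise one of the patterns $(s_i,s_i')=(0,1)$ or $(1,0)$ occupies at least a quarter of the coordinates. With probability at least $4^{-\ell}$ all entries have that pattern, and the outputs differ.

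Put $q=\min(\beta_0,4^{-\ell})$. A transposition in one permutation changes the output distance by at most $2$. Expose the $D\ell d$ entries in turn. By Azuma's inequality, the distance is below $qDd/2$ with probability at most $\exp(-q^2Dd/(32\ell))$. For large $D$, this survives a union bound over the $4^d$ pairs, proving (8).

Fix such a $D$, the constant $c$ from Conjecture G, and a function $G$ that is hard to invert and satisfies (8).

*Step 2: build the world.* Let $0<2\tau<M$ be constants chosen in Step 4. Let $\phi$ be the odd function given for $u\ge0$ by
$$\phi(u)=\begin{cases}u,&u\le\tau,\\2\tau-u,&\tau\le u\le2\tau,\\0,&2\tau\le u\le M,\\u-M,&u\ge M.\end{cases}$$
Fix three ramps, each rising linearly from $0$ to $1$ across an interval and constant on either side. Take the three intervals disjoint and inside $(-\tau,\tau)$.

The observed variables are of two kinds:

- $|z_i|$ and $\phi(z_i)$, for each $i$;
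- for each output bit of $G$ and each assignment of ramps to the distinct variables in its tuple, the multilinear extension of that bit evaluated at the ramp values.

Parent sets and footprints have bounded size, so $g$ is Lipschitz uniformly in $d$. The variables $|z_i|$ make the footprints distinct.

If a multilinear row depends on $z_i$, saturate its other ramps at values for which bit $i$ is pivotal. This gives an open set on which only $\partial_i$ is nonzero, so no-cancellation holds. There are finitely many row types, and Lemma 1 gives a uniform margin. The same is true after rescaling $g$ by any constant.

*Step 3: the inverse is Lipschitz.* Given $z,z'$, put $\Delta_i=\big||z_i|-|z_i'|\big|+|\phi(z_i)-\phi(z_i')|$. Call $i$ *flipped* if $z_i,z_i'$ have opposite signs and both have magnitude at least $\tau$.

If the signs agree, then $|z_i-z_i'|\le\Delta_i$. If they differ, let $u$ be the smaller magnitude. Then
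$$|z_i-z_i'|=\big||z_i|-|z_i'|\big|+2u,\qquad|\phi(z_i)-\phi(z_i')|\ge\phi(u).$$
We have $u=\phi(u)$ when $u<\tau$, and $u\le M+\phi(u)$ always. Hence
$$|z_i-z_i'|\le2\Delta_i+2M\,\mathbf 1\{i\text{ flipped}\}.$$

For each $i$, choose a ramp whose interval contains neither $z_i$ nor $z_i'$. The ramp values form Boolean vectors $s,s'$ that differ at every flipped index. The vectors $G(s)$ and $G(s')$ occur in the same coordinates of $g(z)$ and $g(z')$. By (8), there are at most $|g(z)-g(z')|^2/c_1$ flipped indices. Therefore
$$|z-z'|^2\le(16+8M^2/c_1)\,|g(z)-g(z')|^2 .$$
Rescale $g$ by a constant to meet our normalizations.

*Step 4: an encoder would invert $G$.* Let $s_i=\mathbf 1\{z_i>0\}$. The vector $s$ is uniform and independent of the magnitudes $|z_i|$. Call $i$ *exposed* if $|z_i|\notin[2\tau,M]$, or if $i$ shares a tuple with some $j$ having $|z_j|<\tau$. The expected fraction of exposed indices is at most
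$$\vartheta=(1+D\ell^2)\Pr\big(|z_1|\notin[2\tau,M]\big).$$
Given the magnitudes, each observed variable is a function of boundedly many bits among $G(s)$ and the exposed signs.

Choose $\tau$ and $M$ so that $6\vartheta<1/2$ and $6\vartheta+H_2(6\vartheta)<c/2$, where $H_2$ is binary entropy. Set $\varepsilon_0^2=\tau^2\vartheta$.

Suppose a circuit achieves $\mathbb E|\hat z-z|^2\le\varepsilon_0^2d$. The expected fraction of wrong signs in $\hat z$ is at most $\Pr(|z_1|<\tau)+\varepsilon_0^2/\tau^2\le2\vartheta$. By Markov's inequality, with probability at least $1/2$ the exposed indices and the wrong signs together number at most $6\vartheta d$. Fix magnitudes for which this holds for at least half of all $s$.

Given $G(s)$, guess the exposed signs, compute the required digits of $x$, run the circuit, and guess which output signs to reverse. This returns $s$ with probability at least $2^{-1-cd/2}$, which exceeds $2^{-cd}$ for large $d$. Fix the best guesses. Each input digit costs $O(1)$ gates, so the new circuit is larger only by a constant factor and $O(d)$ gates. If the encoder had size $2^{cd/2}$, this would contradict the choice of $G$. ∎

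## B Additional discussions

**Identifiability and finite samples.** Temporal dependence identifies nonlinear mixtures under suitable conditions (Sprekeler et al., 2014; Hyvärinen and Morioka, 2017), as does sparse structure (Zheng et al., 2022; Matthes et al., 2025). These are population results. Klindt et al. (2026) and Nicollier et al. (2026) bound the recovery error by the excess alignment loss, assuming an encoder with small excess has been found. Lyu and Fu (2022) and Jiang (2026) give finite-sample bounds in terms of properties of a model class and its training objective. Theorem 2 makes assumptions only on the world, and it constructs the encoder.

**Efficient structure learning.** Logarithmic sample size is familiar for fully observed graphical models (Bresler, 2015). For nonlinear factor models, Kim and Zhou (2026) recover footprints in high dimension when every latent has a pure child and pairwise dependence can be thresholded. They allow dependent latents, and their guarantee concerns the graph. We need no pure child and also recover the latent values. Chen et al. (2023) give efficient algorithms for certain polynomial generators, whereas $g$ here is only Lipschitz.

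**Sources of the techniques.** Structural Diversity, and its use to remove a rotation, are due to Zheng et al. (2026). Layerwise slow-feature learning on local receptive fields goes back to Wiskott and Sejnowski (2002). Gregor and LeCun (2010) proposed encoders that imitate an iterative solver. The iteration in Theorem 3 is the hole-filling argument of Widman (1971), and the result is a nonlinear relative of the decay of inverses of banded matrices (Demko et al., 1984). The statistic $\Phi_r$ comes from Fourier methods for dimension reduction (Zhu and Zeng, 2006). Step 1 in the proof of Theorem 6 is a standard expander-code argument (Sipser and Spielman, 1996). What is new here is the learning loop: local correction, the information bound of Lemma 3 and the footprint test together contract the error at a rate that does not depend on the dimension.
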